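\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newdefinition{definition}{Definition}
\newdefinition{problem}{Problem}
\newproof{proof}{Proof}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\val}{val}
\newcommand{\src}{\mathsf{s}}
\newcommand{\snk}{\mathsf{t}}
\newcommand{\Place}{\textup{\textsc{Place}}}

\begin{document}

\begin{frontmatter}

\title{Short Proofs for Optimal Replica Placement in Hierarchical Failure Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Storage systems guard against correlated failure by spreading replicas over a tree of failure domains. Mills, Chandrasekaran and Mittal proposed a lexicographic objective for this task. On a tree with $n$ nodes, they place $\rho$ replicas of one block optimally in $O(n+\rho\log\rho)$ time, and they place $m$ blocks optimally on capacitated servers in polynomial time when the replication factors differ by at most a constant. We give short proofs of stronger forms of both results for the same tree model. For one block, a single recursion on marginal costs runs in $O(n)$ time. For $m$ blocks with at most $\rho$ replicas each, the problem is a convex-cost flow problem, which we solve in $O(nm^3\rho^3)$ time however much the replication factors differ.
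\end{abstract}

\end{frontmatter}

\section{Introduction}

Servers in a data center often fail together, because they share racks, switches and power supplies. Such failures are a major cause of unavailable data \cite{Ford}. The shared components are commonly described by a tree whose leaves are servers, where the failure of a node disables every server below it. Three replicas in one rack can be lost to a single rack failure, for example, while three replicas in different racks cannot.

Mills, Chandrasekaran and Mittal \cite{MCM15,MCM} turned this into an optimization problem. A placement should first minimize the number of nodes whose failure disables all replicas, then the number whose failure disables all but one, and so on. Korupolu and Rajaraman \cite{KR} study other objectives on such trees, with adversarial and probabilistic failures.

The main result of \cite{MCM} has two parts. The first is that $\rho$ replicas of one block can be placed optimally on a tree with $n$ nodes in $O(n+\rho\log\rho)$ time. Its proof uses a balancing theorem, a median-based routine for labeling children, truncated cost vectors, and a phase that contracts chains of the tree. The second is that $m$ blocks sharing capacitated servers can be placed optimally in time
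\begin{equation}\label{e:old}
O\!\left(n\rho(\rho-\delta)^2\delta^3\left(\frac{em}{K}+e\right)^{K}\right),
\qquad K=\frac{7\delta^2+6\delta}{4}+3 .
\end{equation}
Here $\rho$ is the largest replication factor, and the \emph{skew} $\delta$, with $1\le\delta<\rho$, bounds the difference between any two replication factors. This is polynomial for fixed $\delta$. Its proof uses two exchange theorems on the skew of optimal solutions, an enumeration of banded integer matrices, and a dynamic program. The complexity for unbounded skew is left open. A later paper by the same authors \cite{MCM17} restates both results, and we know of no shorter proof of either.

Our tools are standard. The single-block algorithm keeps two ideas from \cite{MCM}: a subtree need only be solved for two consecutive sizes, and the extra replicas go to the children with the smallest cost differences. Choosing the smallest marginal costs is the classical rule for convex resource allocation \cite{IK}, and we compare these costs by a deterministic form of multikey quickselect \cite{FR}.

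For several blocks, the closest earlier construction is that of Oulamara and Auvolat \cite{OA}. Their flow network gives each data partition its own copy of a single layer of zones and joins the copies at shared server vertices. They optimize usable capacity and data transfer. Etesami \cite{Ete} couples one hierarchy per resource in a similar way for metric data placement. Convex costs on nested sets are minimized through flows by Cooper and \v{Z}ivn\'y \cite{CZ}. Frank and Murota \cite{FM} compute integer flows that are lexicographically optimal in the sense needed here, and note that such objectives can be written as convex costs. We have not found these methods applied to the problem of \cite{MCM}.

\paragraph{Our Contributions:}
We solve the single-block problem on trees in $O(n)$ time (Theorem~\ref{t:single}). One inequality on marginal costs replaces the balancing arguments. Storing these costs as linked lists removes the need to truncate vectors or contract chains. We solve the multi-block problem on trees in $O(nm^3\rho^3)$ time for every skew (Theorem~\ref{t:multi}), which is within the bound \eqref{e:old}. The proof observes that the solutions are exactly the integer flows of a given value in a small network, and it needs no information about the structure of an optimum. Apart from counting sort, linear-time selection and Bellman--Ford relaxation, we prove everything we use.

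\paragraph{Roadmap:}
Section~\ref{s:model} states the two problems and encodes their objective as an integer. Sections~\ref{s:single} and~\ref{s:multi} solve them and can be read independently. Section~\ref{s:future} lists open questions. The appendices, which the main proofs do not use, recover the balancing and bounded skew theorems of \cite{MCM} and treat skew one.

\section{Modeling}\label{s:model}

The failure model is a rooted tree with node set $V$, root $r$ and leaf set $L$. Let $n=|V|$, and let $L_u$ be the set of leaves in the subtree rooted at $u$. A \emph{placement} is a set $P\subseteq L$.

\begin{definition}[failure number and failure aggregate]
The \emph{failure number} of a node $u$ is $f(u,P)=|P\cap L_u|$. For $|P|\le\rho$, the \emph{failure aggregate} is $\boldsymbol f(P)=\langle p_0,\dots,p_\rho\rangle$, where $p_j$ counts the nodes with failure number $\rho-j$.
\end{definition}

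\begin{problem}[Optimal Single-block Placement]\label{p:single}
Given the tree and an integer $1\le\rho\le|L|$, find a placement $P$ of size $\rho$ for which $\boldsymbol f(P)$ is lexicographically least.
\end{problem}

\begin{problem}[Optimal Multi-block Placement]\label{p:multi}
We are given the tree, a positive integer capacity $c(\ell)$ for each leaf, and positive integers $\rho_1,\dots,\rho_m$ with maximum $\rho\le|L|$. A \emph{multi-placement} $\mathcal P=(P_1,\dots,P_m)$ is \emph{feasible} if $|P_i|=\rho_i$ for all $i$ and each leaf $\ell$ lies in at most $c(\ell)$ of the placements $P_i$. Find a feasible $\mathcal P$ for which $\boldsymbol g(\mathcal P)=\sum_i\boldsymbol f(P_i)$ is lexicographically least, or report that none is feasible.
\end{problem}

Problem~\ref{p:single} is the case $m=1$. We write $\hat\rho=\sum_i\rho_i\le m\rho$. The skew is $\delta=\max(1,\rho-\min_i\rho_i)$. Running times refer to a random-access machine with words of $\Theta(\log(nm))$ bits.

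Put $B=nm+1$ and $\phi(k)=B+B^2+\dots+B^k$, with $\phi(0)=0$. The function $\phi$ is convex. Define
\[
\cost(\mathcal P)=\sum_{i=1}^m\sum_{u\in V}\phi\bigl(f(u,P_i)\bigr).
\]

\begin{lemma}\label{l:cost}
A feasible multi-placement is optimal if and only if it has minimum cost.
\end{lemma}

\begin{proof}
Let $\boldsymbol g(\mathcal P)=\langle g_0,\dots,g_\rho\rangle$. For $1\le k\le\rho$, the power $B^k$ is paid once for each pair $(u,i)$ with $f(u,P_i)\ge k$. There are $g_0+\dots+g_{\rho-k}\le nm<B$ such pairs. So the base-$B$ digits of the cost, from position $\rho$ down to position $1$, are the first $\rho$ prefix sums of $\boldsymbol g(\mathcal P)$. The last prefix sum is always $nm$. Finally, two vectors compare lexicographically as their sequences of prefix sums do. \qed
\end{proof}

\section{Solving Single-block Replica Placement}\label{s:single}

In this section $m=1$ and $B=n+1$. We first determine how a node should divide its replicas among its children, and then turn the answer into a recursion.

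\subsection{The Separation Property for Marginal Costs}

For $S\subseteq L_u$, let $\cost_u(S)$ be the sum of $\phi(f(v,S))$ over the nodes $v$ of the subtree rooted at $u$. Let $F_u(k)$ be the minimum of $\cost_u(S)$ over sets of size $k$, and call a set attaining it \emph{optimal at $u$}. The \emph{marginal costs} of $u$ are
\[
d_u(k)=F_u(k)-F_u(k-1),\qquad 1\le k\le|L_u| .
\]

\begin{lemma}\label{l:sep}
$B^k\le d_u(k)<B^{k+1}$.
\end{lemma}

\begin{proof}
Deleting a leaf from an optimal set of size $k$ saves $B^k$ at $u$ and raises no other term. Adding a leaf to an optimal set of size $k-1$ costs at most $B^k$ at each of at most $n<B$ nodes. \qed
\end{proof}

The \emph{table} of an internal node $u$ has one column for each child $v$, with $d_v(j)$ in row $j$ for $1\le j\le|L_v|$. By Lemma~\ref{l:sep}, every entry of a row is smaller than every entry of a later row. We say that $S\subseteq L_u$ \emph{uses} the first $|S\cap L_v|$ entries of column $v$.

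\begin{lemma}\label{l:table}
Suppose that $S\subseteq L_u$ uses the $|S|$ smallest entries of the table of $u$, with ties broken arbitrarily, and that $S\cap L_v$ is optimal at $v$ for every child $v$. Then $S$ is optimal at $u$.
\end{lemma}

\begin{proof}
The first $j$ entries of column $v$ sum to $F_v(j)$. Hence every $X\subseteq L_u$ of size $k$ satisfies
\[
\cost_u(X)=\phi(k)+\sum_v\cost_v(X\cap L_v)\ \ge\ \phi(k)+(\text{sum of the $k$ smallest entries}).
\]
The set $S$ attains this bound. \qed
\end{proof}

\subsection{An $O(n)$ Algorithm for Optimal Placements}

To place $k$ replicas below $u$, we therefore take whole rows of the table and then the cheapest entries of one more row. Only that last row has to be evaluated. We represent its entries by lists of exponents, so that no large number is ever computed.

Identify the leaves with the integers $1,\dots,|L|$. A \emph{key} is a linked list of integer \emph{letters} $\omega=(a_1,\dots,a_h,-\ell)$, where $a_1\ge\dots\ge a_h\ge1$, $h\le n$ and $\ell\in L$. Its \emph{leaf} is $\ell$, and its \emph{value} is $\val(\omega)=B^{a_1}+\dots+B^{a_h}$. We order keys as in a dictionary.

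\begin{lemma}\label{l:keys}
Consider a set of keys with distinct leaves.
\begin{enumerate}
\item[(a)] If $\omega$ precedes $\omega'$, then $\val(\omega)\le\val(\omega')$.
\item[(b)] The $s$-th key and the set of keys preceding it can be found in $O(1+\lambda)$ time, where $\lambda$ is the total length of the keys other than the $s$-th.
\end{enumerate}
\end{lemma}

\begin{proof}
The last letters are distinct and negative, so no key is a prefix of another.

(a) Let $a$ be the letter of $\omega'$ at the first position where the keys differ. If $a<0$, both keys end there and have equal values. Otherwise the letters of $\omega$ from that position onward contribute at most $nB^{a-1}<B^a$.

(b) Start with all keys as candidates. While $b\ge2$ candidates remain, read the next letter of each, and find the $s$-th smallest of these letters, say $a$, in $O(b)$ time \cite{BFPRT}. Report the candidates with a smaller letter as predecessors, subtract their number from $s$, and keep only the candidates with letter $a$. Each round reads $b-1\ge b/2$ new letters of keys other than the one sought, so all rounds together take $O(\lambda)$ time. \qed
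\end{proof}

Algorithm~\ref{a:place} marks $k-1$ leaves below $u$ and returns a key that offers one more leaf. An ancestor decides whether to mark that leaf.

\begin{algorithm}[ht]
\caption{$\Place(u,k)$, for $1\le k\le|L_u|$.}\label{a:place}
\lIf{$u$ is a leaf}{\Return $(1,-u)$}
$U\gets$ the children of $u$; \ $R\gets k$\;
\While{a child $v\in U$ with the fewest leaves has $|L_v|<R/|U|$}{
  mark every leaf of $L_v$; \ $R\gets R-|L_v|$; \ $U\gets U\setminus\{v\}$\;
}
$q\gets\lceil R/|U|\rceil$; \ $s\gets R-(q-1)|U|$\;
\lForEach{$v\in U$}{$\omega_v\gets\Place(v,q)$}
$\omega\gets$ the $s$-th of these keys; mark the leaves of the keys before it\label{ln:select}\;
\Return $\omega$ with the letter $k$ prepended\;
\end{algorithm}

\begin{lemma}\label{l:place}
$\Place(u,k)$ marks a set $S\subseteq L_u$ of size $k-1$. It returns a key with first letter $k$, value $d_u(k)$, and leaf $\ell\in L_u\setminus S$. Both $S$ and $S\cup\{\ell\}$ are optimal at $u$.
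\end{lemma}

\begin{proof}
We use induction on the height of $u$. At a leaf, $k=1$ and $d_u(1)=B$, as required.

Let $u$ be internal. The while loop maintains $0<R\le\sum_{v\in U}|L_v|$, so it never removes the last child. Each removal increases $R/|U|$. Hence, when the loop ends, the removed children have $|L_v|<q$ and the children in $U$ have $|L_v|\ge q$. Also $1\le q\le k$ and $1\le s\le|U|$. The recursive calls are therefore valid, and by induction the values of the keys $\omega_v$ form row $q$ of the table of $u$.

The marked set $S$ has $(k-R)+(q-1)|U|+(s-1)=k-1$ leaves. It uses all of rows $1,\dots,q-1$ and, by Lemma~\ref{l:keys}(a), the $s-1$ smallest entries of row $q$. Adding the leaf $\ell$ of $\omega$ uses the next smallest entry, $\val(\omega)$. Both $S$ and $S\cup\{\ell\}$ meet each $L_v$ in a set that is optimal at $v$, either by induction or because it is all of $L_v$. By Lemma~\ref{l:table}, both are optimal at $u$. Subtracting their costs gives $d_u(k)=B^k+\val(\omega)$, the value of the returned list. This list is a key, since $k\ge q$ and it has one positive letter for each node on the path from $u$ to $\ell$. \qed
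\end{proof}

\begin{theorem}\label{t:single}
Problem~\ref{p:single} can be solved in $O(n)$ time.
\end{theorem}

\begin{proof}
Call $\Place(r,\rho)$ and mark the leaf of the returned key. The marked set is an optimal placement by Lemmas~\ref{l:cost} and~\ref{l:place}.

Before the call, compute every $|L_v|$ and sort all lists of children by this number, using one counting sort of $V$. Each node receives one call or lies in one subtree marked by the while loop. So all work outside line~\ref{ln:select} takes $O(n)$ time. At most $2n$ letters are created, keys are never copied, and a key that is not selected in line~\ref{ln:select} is never used again. By Lemma~\ref{l:keys}(b), that line also takes $O(n)$ time in total. \qed
\end{proof}

\section{Solving Multi-block Replica Placement}\label{s:multi}

The cost is a sum over blocks, and the blocks interact only through the server capacities. We therefore give each block its own copy of the tree and join the copies at the servers.

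\subsection{The Flow Network for Multi-placements}

The network has a source $\src$, a sink $\snk$, a vertex $u^i$ for each node $u$ and block $i$, and a \emph{server vertex} $\ell$ for each leaf. It has the following $O(nm)$ arcs.
\begin{enumerate}
\item[a)] One arc enters each $u^i$. It comes from $w^i$ if $w$ is the parent of $u$, and from $\src$ if $u=r$. Its capacity is $\rho_i$, and carrying $k$ units costs $\phi(k)$.
\item[b)] For each leaf $\ell$ and block $i$, the arc $\ell^i\to\ell$ has capacity $1$ and cost $0$.
\item[c)] For each leaf $\ell$, the arc $\ell\to\snk$ has capacity $c(\ell)$ and cost $0$.
\end{enumerate}
Throughout, a \emph{flow} is an integer $\src$--$\snk$ flow that respects the capacities.

\begin{lemma}\label{l:network}
There is a cost-preserving bijection between flows of value $\hat\rho$ and feasible multi-placements.
\end{lemma}

\begin{proof}
Given such a flow, let $P_i$ be the set of leaves $\ell$ for which $\ell^i\to\ell$ carries a unit. By conservation, the arc entering $u^i$ carries $f(u,P_i)$ units, so the costs agree. The arc $\ell\to\snk$ carries one unit for each $P_i$ containing $\ell$, so the server capacities hold. The value $\hat\rho$ saturates every arc leaving $\src$, so $|P_i|=\rho_i$. Conversely, these same arc values define a flow of value $\hat\rho$ from any feasible multi-placement. \qed
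\end{proof}

\subsection{An $O(nm^3\rho^3)$ Algorithm for Optimal Multi-placements}

Lemmas~\ref{l:cost} and~\ref{l:network} reduce Problem~\ref{p:multi} to finding a cheapest flow. The textbook method of successive shortest paths does this \cite[Chapters~9 and~14]{AMO}. We include its proof, and then show that on our network its running time is linear in $n$.

Let $\gamma_a$ be the cost function of arc $a$. The \emph{residual network} of a flow $x$ has a forward copy of $a$, of length $\gamma_a(x_a+1)-\gamma_a(x_a)$, if $a$ is not saturated. It has a reversed copy, of length $\gamma_a(x_a-1)-\gamma_a(x_a)$, if $x_a>0$. Paths and cycles are always simple.

\begin{lemma}\label{l:augment}
In a network with convex arc costs, let $x$ be a cheapest flow of value $j$. Its residual network has no negative cycle. If a flow of value $j+1$ exists, then there is a residual $\src$--$\snk$ path, and pushing one unit along a shortest such path gives a cheapest flow of value $j+1$.
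\end{lemma}

\begin{proof}
The cycle formed by the two copies of one arc has non-negative length, by convexity. Pushing a unit along any other cycle, or along an $\src$--$\snk$ path, gives a flow and changes the cost by exactly the length traversed. So no cycle is negative.

Let $y$ be any flow of value $j+1$. For each arc $a$, take its forward copy $y_a-x_a$ times if $y_a\ge x_a$, and its reversed copy $x_a-y_a$ times otherwise. By convexity, these copies have total length at most $\cost(y)-\cost(x)$. In the resulting multigraph, out-degree minus in-degree is $1$ at $\src$, $-1$ at $\snk$, and $0$ elsewhere. It therefore splits into one $\src$--$\snk$ path and some cycles. No cycle is negative, so the path has length at most $\cost(y)-\cost(x)$. \qed
\end{proof}

We find shortest paths by Bellman--Ford relaxation, using the following standard property \cite[Section~24.5]{CLRS}. Suppose there is no negative cycle, and the arcs of some shortest $\src$--$\snk$ path have been relaxed in order, possibly with other relaxations in between. Then the label of $\snk$ is its distance from $\src$, and the predecessor pointers from $\snk$ trace a shortest path. As in Yen's variant \cite{Yen}, we save passes by ordering the arcs.

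\begin{theorem}\label{t:multi}
For every skew, Problem~\ref{p:multi} can be solved in $O(nm\rho\hat\rho^2)$ time, and hence in $O(nm^3\rho^3)$ time.
\end{theorem}

\begin{proof}
Start from the zero flow and push one unit along a shortest residual $\src$--$\snk$ path, $\hat\rho$ times. If a feasible multi-placement exists, deleting its replicas one by one gives flows of every value up to $\hat\rho$. By Lemmas~\ref{l:cost}, \ref{l:network} and~\ref{l:augment}, we then end with an optimal multi-placement. Otherwise some step finds no path, and we report infeasibility.

Let the current flow have value $j<\hat\rho$. A residual $\src$--$\snk$ path makes at most $j+1\le\hat\rho$ visits to the tree copies, because each visit after the first begins by reversing one of the $j$ arcs $\ell^i\to\ell$ that carry flow. During a visit it follows a path in a tree, so it first climbs and then descends. Let one \emph{pass} relax the residual arcs in this order: arcs entering the tree copies, upward arcs from bottom to top, downward arcs from top to bottom, arcs from the tree copies to the server vertices, and arcs into $\snk$. One pass relaxes the arcs of a whole visit in order, so $\hat\rho$ passes find a shortest path if there is one.

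In total we perform $O(nm\hat\rho^2)$ relaxations. Each finite label is a sum of $O(nm\hat\rho)=O(B^2)$ lengths, each of absolute value at most $B^\rho$. Labels thus occupy $O(\rho)$ words, and a relaxation takes $O(\rho)$ time. \qed
\end{proof}

Theorem~\ref{t:multi} implies the bound \eqref{e:old}. Indeed, for $1\le\delta<\rho$ we have $\rho\le2(\rho-\delta)\delta$, so $\rho^3\le4\rho(\rho-\delta)^2\delta^3$. Since $K\ge3$, we also have $(em/K+e)^K\ge(1+m/3)^3\ge m^3/27$.

\section{Future Work}\label{s:future}

On trees, single-block placement takes linear time, and multi-block placement takes polynomial time for every skew. In particular, the multi-block problem is not NP-hard unless $\mathrm{P}=\mathrm{NP}$, which answers a question raised in \cite{MCM}.

Our network makes no use of the fact that blocks of equal size are interchangeable. It would be useful to know whether this symmetry yields a running time that is linear in $m$ and polynomial in $n$ and $\rho$ for every skew. Proposition~\ref{p:one} below gives such a bound for skew one.

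\appendix

\section{Proofs of the Balancing and Bounded Skew Properties}

The algorithms of \cite{MCM} rest on Theorems~1, 4 and~5 of that paper. We did not need them, but the integer cost gives them short proofs. As in \cite{MCM}, the idea is to move replicas between sibling subtrees.

\begin{proposition}
Let $P$ be an optimal single-block placement, and let $v$ and $w$ be siblings with $f(v,P)<|L_v|$. Then $f(w,P)\le f(v,P)+1$.
\end{proposition}

\begin{proof}
Let $j=f(v,P)$ and suppose $f(w,P)\ge j+2$. Move a replica from $L_w$ to a free leaf of $L_v$. This saves at least $B^{j+2}$ and costs at most $nB^{j+1}<B^{j+2}$, a contradiction. \qed
\end{proof}

Call a set $X\subseteq L$ \emph{even} for $\mathcal P$ if $|P_i\cap X|-|P_j\cap X|\le\delta$ for all $i,j$.

\begin{proposition}
Consider a feasible instance of Problem~\ref{p:multi} with skew $\delta\ge1$.
\begin{enumerate}
\item[(a)] In every optimal multi-placement, every set $L_u$ is even.
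\item[(b)] Fix an order $v_1,\dots,v_t$ of the children of each node. In some optimal multi-placement, all the sets $L_{v_1}\cup\dots\cup L_{v_k}$, $1\le k\le t$, are even.
\end{enumerate}
\end{proposition}

\begin{proof}
We prove (a) for any minimizer of a weighted cost, in which the terms of each node are multiplied by a positive weight. Fix $i,j$ and put $D(u)=f(u,P_i)-f(u,P_j)$. At an internal node, $D$ is the sum of its values at the children. Suppose that $u$ is a node of least depth with $D(u)>\delta$. It is not the root, and its parent has a smaller value of $D$, so some sibling $v$ has $D(v)<0$.

Descend from $u$ through nodes with $D>0$ to a leaf of $P_i\setminus P_j$. Descend from $v$ through nodes with $D<0$ to a leaf of $P_j\setminus P_i$. Swap these two leaves between the blocks. This preserves feasibility and affects only the nodes on the two descents. At each of them, the two failure numbers $x>y$ become $x-1$ and $y+1$, so the node's unweighted cost changes by $B^{y+1}-B^x\le0$. At $u$ the change is negative, because $x-y\ge2$. This contradicts minimality.

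For (b), insert auxiliary nodes so that each of the nested sets $L_{v_1}\cup\dots\cup L_{v_k}$ is the leaf set of a node. Keep the same function $\phi$, and give the original nodes weight $1$ and the auxiliary nodes weight $\varepsilon>0$. There are finitely many multi-placements, so for small $\varepsilon$ a minimizer of the weighted cost also minimizes the original cost. Apply the weighted form of (a) to it. \qed
\end{proof}

\section{A Faster Algorithm for Skew One}

The closing section of \cite{MCM} mentions a running time of $O(nm^2\rho^3)$ for skew one. In that case a single copy of the tree suffices.

\begin{proposition}\label{p:one}
If $\rho_1,\dots,\rho_m$ differ by at most one, then Problem~\ref{p:multi} can be solved in $O(nm\rho^2)$ time.
\end{proposition}

\begin{proof}
Number the blocks so that $\rho_1\ge\dots\ge\rho_m$, and define the convex function $\Phi(y)=\sum_{j=1}^yB^{\lceil j/m\rceil}$. A node pays each power of $B$ at most $m$ times. So a node with $y$ replicas in its subtree pays at least $\Phi(y)$, with equality when its $m$ failure numbers differ by at most one.

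Take one copy of the tree, with an arc from $\src$ to the root. Give the arc entering each node capacity $\hat\rho$ and cost $\Phi$. Join each leaf $\ell$ to $\snk$ with capacity $\min(c(\ell),m)$ and cost $0$. Every feasible multi-placement yields a flow of value $\hat\rho$ and no greater cost.

Conversely, given a flow of value $\hat\rho$, list its units in depth-first order of their leaves, and deal them cyclically to blocks $1,\dots,m$. Block $i$ receives $\rho_i$ units. The at most $m$ units at a leaf go to distinct blocks. The units in any subtree are consecutive, so the blocks' shares of them differ by at most one. We obtain a feasible multi-placement with the same cost as the flow.

It remains to find a cheapest flow, using Lemma~\ref{l:augment}. Here a residual $\src$--$\snk$ path can only descend, so one top-down pass finds a shortest path in $O(n\rho)$ time. There are at most $\hat\rho\le m\rho$ augmentations. \qed
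\end{proof}

\end{document}
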